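# Communication trade-offs for Local-SGD can follow any curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Dieuleveut (2019) showed that Polyak–Ruppert averaged Local-SGD is as accurate as mini-batch averaging when its communication period is below a threshold, and asked for corresponding lower bounds. We show that, under their assumptions, no such converse holds problem by problem. In dimension one, the excess risk can be any prescribed function of the period, up to scale. In particular, any set of periods containing 1 can be exactly the set that achieves linear speed-up. For a fixed problem with step size $n^{-\alpha}$, the efficient rescaled periods can form any finite set, and we determine the dimension this requires to within one. For regularized logistic regression the requested lower bound does hold, on every non-degenerate instance. Yet the trade-off curves of logistic regression still approximate every continuous shape.

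## 1 Introduction

We study the minimization of a smooth, strongly convex function $F:\mathbb R^d\to\mathbb R$ by $P$ machines with access to independent stochastic gradients. In Local-SGD, each machine makes $n$ steps of size $\eta$, and the models are averaged every $N$ steps. The period $N=1$ gives *mini-batch averaging* (**MBA**), and $N=n$ gives *one-shot averaging* (**OSA**). With $T=Pn$ gradients of variance $\sigma^2$, the target risk is $\sigma^2/T$.

The usual picture is that accuracy degrades as $N$ moves from the first extreme to the second. Patel and Dieuleveut (2019) support it with upper bounds and experiments. Their main theorem says that Local-SGD matches MBA when $N\le 1/(\mu\eta P)$, where $\mu$ is the strong convexity constant, subject to a side condition that depends on the setting. They caution that their comparisons rest on upper bounds, and leave lower bounds open.

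Later lower bounds concern the worst case over a class of problems. Someone who tunes the period faces a single problem, and needs to know whether a threshold exists for it. We therefore ask which functions $N\mapsto\text{risk}$ a single problem can produce.

Our contributions are the following.

1) **Every curve occurs** (Theorem 1). The examples are one-dimensional, have condition number close to one, and have bounded additive noise. The result is non-asymptotic. Polynomially many machines suffice for periods up to $1/\eta$.

2) **For a fixed problem, we characterize the possible sets of efficient periods** (Theorem 5). Measure periods in units of $1/\eta$. In dimension $d$, either all of them are efficient or fewer than $\binom{d+1}{2}$ nonzero ones are. Every set of at most $\binom d2$ values occurs.

3) **For logistic regression, we prove matching bounds on every non-degenerate instance** (Theorem 6). They identify when the scale $1/(\eta P)$ is necessary. Within these bounds, the curve can approximate any continuous function (Theorem 7).

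Section 2 gives the setting, earlier work and assumptions. Sections 3 and 4 state and interpret the results. All proofs are in the supplementary material.

## 2 Algorithms and setting

Let $w^\star$ be the minimizer of $F$ and $H=F''(w^\star)$. For a matrix $V$, let $F'''[V]$ be the vector with coordinates $\sum_{a,b}\partial_{abl}F(w^\star)V_{ab}$. We write $[K]=\{1,\dots,K\}$. For a random vector, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$.

### 2.1 Local-SGD algorithm

All machines start from $w_0$. At step $k\in[n]$, machine $p\in[P]$ computes
$$w_{p,k}=w_{p,k-1}-\eta\, g_{p,k}(w_{p,k-1}).$$
If $N$ divides $k$, every $w_{p,k}$ is then replaced by the mean $\breve w_k=\frac1P\sum_p w_{p,k}$. The steps between two communications form a *phase*. The last phase may be incomplete. A final communication produces the Polyak–Ruppert average, and we use the risk of Patel and Dieuleveut:
$$\overline w=\frac1n\sum_{k=1}^n\breve w_k,\qquad R(N)=\mathbb E\|H(\overline w-w^\star)\|^2 .$$
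We take $w_0=w^\star$ to isolate the effect of the noise. A remark in Section 4.1 treats other starting points.

### 2.2 Related work

**Upper bounds for Local-SGD.** Sufficient conditions for linear speed-up were given by Stich (2019), Khaled et al. (2020) and Spiridonoff et al. (2021). Yuan and Ma (2020) obtained sharper conditions under a bounded third derivative. Their guarantees deteriorate as the period grows, as does the bound from which Wang and Joshi (2019) derive an adaptive period. For quadratics with additive noise, the period has no effect (Zhang et al., 2016).

**Lower bounds.** Woodworth et al. (2020) and Glasgow et al. (2022) proved worst-case lower bounds for Local-SGD. The latter are sharp for smooth convex problems. They rest on the bias that noise creates in a non-quadratic objective, which is also the effect we use. Woodworth et al. (2021) treat arbitrary algorithms. Their oracle uses rare events, as ours does, but for the purpose of hiding coordinates. Patel et al. (2026) give recent bounds for heterogeneous data. These results do not describe the dependence on the period for a given problem.

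**Bias expansions.** Dieuleveut et al. (2020) computed the first-order bias of constant-step SGD. Mangold et al. (2025) did so for Local-SGD with small $\eta N$. The expression (2) below, including the function $\psi$, appears in Gu et al. (2023) as the drift of Local-SGD along a manifold of minimizers. We do not claim that formula as new. Our contribution there is to determine which zero sets and shapes it can have. For one-shot averaging of M-estimators, Tepavčević et al. (2026) obtain sharp thresholds by assuming a nonzero leading bias. For logistic regression we prove that the bias is nonzero. The sign argument is akin to the classical outward bias of the logistic maximum likelihood estimator (Cordeiro and McCullagh, 1991).

**Prescribed curves.** Results of the form "any curve is possible" are known for GMRES (Greenbaum et al., 1996) and for generalization curves in linear regression (Chen et al., 2021). We know of none for communication in stochastic optimization.

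### 2.3 Assumptions

We call a problem **regular** if it satisfies the following three conditions.

**B1 (Sampled losses).** The $g_{p,k}$ are the gradients of i.i.d. $C^2$ functions whose Hessians lie between $\mu I$ and $LI$, with $\mu>0$, and $\mathbb E\,g_{p,k}=F'$.

**B2 (Regularity).** $F$ is $C^4$, with bounded third and fourth derivatives.

**B3 (Bounded noise).** Almost surely, $\|g_{p,k}(w)-F'(w)\|\le G$ for all $w$. The covariance $\Gamma$ of $g_{p,k}(w^\star)$ has trace $\sigma^2>0$.

These conditions imply all six assumptions A1–A6 of Patel and Dieuleveut. We always take $2\eta L\le1$. Each local update is then a $\kappa$-Lipschitz map, where $\kappa=1-\eta\mu$.

## 3 Main results: non-asymptotic setting

**Sketch of the proof.** We choose a noise that usually pushes the iterate slightly to the right and occasionally throws it far to the left. If a machine has not been thrown since the last communication, its position reveals how many local steps it has made. We perturb the gradient of a quadratic by a separate constant near each such position. The mean of the output is then linear in these constants, up to an event of exponentially small probability. The resulting system is triangular and has a stable solution.

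**Theorem 1 (Every curve occurs).** *Let $0<\eta\le1/4$ and $2\le K\le n$. Put*
$$\varepsilon=\tfrac12\eta(1-\eta)^K,\qquad \delta=\varepsilon^6/128 .$$
*Let $\beta:[K]\to[-1,1]$ be any function with $\beta(1)=0$. There is a regular problem on $\mathbb R$, with $|F''-1|\le\varepsilon^2$, $|F'''|\le1$ and additive noise bounded by $1$, such that for all $P\ge16\varepsilon^{-4}\log(n/\varepsilon)$ and all $N\in[K]$,*
$$\left|\frac{R(N)}{R_0+\delta^2\beta(N)^2}-1\right|\le\varepsilon^2,\qquad R_0=\frac{\sigma^2}{T}\cdot\frac1n\sum_{i=1}^n\big(1-(1-\eta)^i\big)^2 .\tag{1}$$

Here $R_0$ is the risk of MBA on $w^2/2$ with the same noise. Taking $\beta$ to be an indicator function gives the following.

**Corollary 2 (Every set of periods occurs).** *Let $\mathcal A\subseteq[K]$ contain $1$. There is a problem as above such that, for all $P$ as above,*
$$R(N)\le(1+\varepsilon^2)\frac{\sigma^2}{T}\quad\text{if }N\in\mathcal A,\qquad R(N)\ge\frac{\delta^2}2\quad\text{if }N\in[K]\setminus\mathcal A .$$

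**Interpretation.** The problem does not depend on $P$. Periods in $\mathcal A$ keep a linear speed-up however many machines are added, while all other periods in $[K]$ stall. For example, the periods above 1 that work can be exactly the primes. With $K=n$, they can be all periods except $N=2$. Success at some periods thus implies nothing about any other. No bisection or doubling search over the period can be justified by A1–A6 alone.

For $K\le1/\eta$ we have $\varepsilon\ge\eta/7$. The separation then appears with a number of machines polynomial in $1/\eta$ and $\log n$. We have not optimized the exponents. For longer periods, $\delta$ decays exponentially in $\eta K$, and the next result shows that this decay is unavoidable.

**Proposition 3 (Long phases are rigid).** *Fix a regular problem and $\eta,n,P,K_0$. There are vectors $a,a'$ such that every period $N\ge K_0$ dividing $n$ satisfies*
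$$\|\mathbb E\overline w-a-a'/N\|\le (G/\mu)\,\kappa^{K_0}.$$

Take three such periods $N_1<N_2<N_3$. By convexity, the bias $\|\mathbb E\overline w-w^\star\|$ at $N_2$ exceeds the larger of the other two by at most $2(G/\mu)\kappa^{K_0}$. So a freely chosen bias of polynomial size cannot extend beyond periods of order $\log(1/\eta)/(\eta\mu)$. Theorem 1 attains this order.

## 4 Main results: fixed problem and large step sizes

The problem in Theorem 1 depends on $\eta$ and $n$. We now fix the problem first. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on it, but not on $\eta,n,P,N$.

Work in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_a$. For $s\in[0,\infty]$, define
$$b(s)=\tfrac12F'''[\overline V(s)],\qquad \overline V(s)_{ab}=\Gamma_{ab}\,\frac{\psi((\lambda_a+\lambda_b)s)}{\lambda_a+\lambda_b},\qquad \psi(x)=1-\frac{1-e^{-x}}x,\tag{2}$$
with $\psi(0)=0$ and $\psi(\infty)=1$. Let $\omega=\sqrt\eta+(\eta n)^{-1/2}$.

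**Proposition 4 (Limiting trade-off curve).** *On a regular problem with $\omega\le1$, for all $P\ge1$ and $N\in[n]$,*
$$\sqrt{R(N)}=\left(\frac{\sigma^2}T+\eta^2\Big\|\Big(1-\frac1P\Big)b(\eta N)+\frac1Pb(\infty)\Big\|^2\right)^{1/2}+O\big(\omega\,(T^{-1/2}+\eta)\big).$$

### 4.1 Efficient periods

Fix $\alpha\in[1/2,1)$ and $\gamma\in(0,1-\alpha)$. Let $n\to\infty$ with
$$\eta=n^{-\alpha},\qquad P=\lceil n^{2\alpha-1+\gamma}\rceil .$$
Set $N_0=1$, $N_\infty=n$, and $N_s=\lceil s/\eta\rceil$ for $0<s<\infty$. We call $s$ **efficient** if $T\,R(N_s)\to\sigma^2$.

**Theorem 5 (Sets of efficient periods).**

1. *On a regular problem, $s$ is efficient if and only if $b(s)=0$. Otherwise $T\,R(N_s)\sim\|b(s)\|^2n^\gamma$. In particular, $s=0$ is always efficient.*
2. *In dimension $d$, either every $s$ is efficient, or fewer than $\binom{d+1}2$ points of $(0,\infty]$ are.*
3. *Let $\mathcal Z\subset(0,\infty]$ have at most $\binom d2$ points. There is a regular problem on $\mathbb R^d$, with $\frac12I\preceq F''\preceq3I$, whose efficient set is exactly $\{0\}\cup\mathcal Z$.*

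**Interpretation.** Prescribing $m$ efficient periods takes about $\sqrt{2m}$ dimensions, and the bounds in parts 2 and 3 differ by at most one dimension.

The case $d=2$, $\mathcal Z=\{\infty\}$ already contradicts the usual picture. MBA and OSA are both efficient, while every period $N_s$ with $0<s<\infty$ loses a factor of order $n^\gamma$. For $\alpha=1/2$ this factor is $P$, so the intermediate communications cancel the whole speed-up.

**Remark: other starting points.** Two runs that use the same sampled losses approach each other by a factor $\kappa$ per step. Moving the starting point therefore changes $\sqrt{R(N)}$ by at most $L\|w_0-w^\star\|/(\mu\eta n)$.

Take the two-dimensional example, any fixed $w_0$, $\eta=n^{-\alpha}$ with $2/5<\alpha<1/2$, and $P=\lceil\eta^2n\rceil$. Then $\sqrt T\sim\eta n$, $\eta\sqrt T\sim P$ and $\omega P\to0$. Proposition 4 gives risk $O(1/(Pn))$ for MBA and OSA, and $O(1/n)$ for one machine alone. Every $N_s$ with $0<s<\infty$ has risk of order $P/n$, which is worse than not distributing at all.

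### 4.2 Logistic regression

Let $Z=YX$ be a bounded signed feature vector and $\ell(t)=\log(1+e^{-t})$. For $\lambda>0$, the sampled loss $\ell(\langle Z,w\rangle)+\frac\lambda2\|w\|^2$ defines a regular problem whenever $\sigma>0$.

**Theorem 6 (Matching bounds on every instance).** *Consider any such problem with $\sigma>0$ and $w^\star\ne0$. There is $\omega_0>0$ such that, whenever $\omega\le\omega_0$, for all $P\ge1$ and $N\in[n]$,*
$$R(N)\asymp\frac1T+\frac{\eta^2}{P^2}+\eta^2\min\{\eta(N-1),1\}^2 .$$

**Interpretation.** Local-SGD matches MBA up to a constant exactly when
$$\min\{\eta(N-1),1\}\lesssim\frac1P+\frac1{\eta\sqrt T}.$$
For $1\ll P\le\eta^2n$, this reads $N-1\lesssim1/(\eta P)$. In that regime, the dependence on $\eta$ and $P$ in the threshold of Patel and Dieuleveut cannot be improved on any such data distribution. For larger $P$, the display gives the exact order of the possible improvement.

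The constants in Theorem 6 depend on the instance, and they leave room for any shape.

**Theorem 7 (Every shape in logistic regression).** *Let $\phi:[0,\infty]\to[0,\infty)$ be continuous with $\phi(0)=0$, and let $\epsilon_0>0$. There are a regularized logistic regression problem, with finitely many data points and $I\preceq F''\preceq2I$, and a constant $\tau>0$ with the following property. For every $\alpha\in(1/2,1)$, with $\eta=n^{-\alpha}$ and $P=\lceil\tau n^{2\alpha-1}\rceil$,*
$$\limsup_{n\to\infty}\ \max_{N\in[n]}\left|\frac{R(N)}{R(1)}-1-\phi(\eta N)\right|\le\epsilon_0 .$$

**Interpretation.** On a single well-conditioned logistic regression problem, increasing the period can move the risk from within one percent of MBA to a thousand times worse and back. This can happen any prescribed number of times.

## 5 Conclusion

Under the standard assumptions, a communication threshold is a guarantee about a class of problems. An individual problem need not have one: its efficient periods can form an arbitrary set. Logistic regression has a sign structure that restores the threshold up to instance-dependent constants, although its risk is still not monotone in the period.

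Our results concern step sizes that are constant over the horizon. We leave open the on-line setting, and the smallest number of machines for which Corollary 2 holds.

---

# Supplementary material

Appendices A and B prove the results of Section 3. Appendix C proves the risk expansion, which Appendices D and E then apply.

## A Proof of Theorem 1

Put $\rho=1-\eta$ and $h=\varepsilon^2/2$. We repeatedly use
$$\eta\ge2\varepsilon,\qquad K\varepsilon\le\tfrac12\eta Ke^{-\eta K}\le\tfrac14 .\tag{S1}$$

### A.1 A triangular system

For $N\in[K]$, write $n=qN+r$ with $0\le r<N$, and let $\Lambda_N=\sum_{t=1}^q\sum_{i=1}^{n-tN}\rho^i\ge0$. Set $S_0=S_1=0$. For $N=2,\dots,K$, define $S_N$ by
$$qS_N+S_r+\Lambda_N(S_N-S_{N-1})=n\delta\beta(N).\tag{S2}$$
This equation also holds for $N=1$.

By (S2), $S_N$ is a convex combination of $S_{N-1}$ and $(n\delta\beta(N)-S_r)/q$. Also $n/q\le2N\le2K$.

- If $N\le n/2$, then $q\ge2$, and induction gives $|S_N|\le4K\delta$.
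- If $N>n/2$, then $q=1$ and $r<n/2$, and induction gives $|S_N|\le6K\delta$.

Let $m_0=0$ and $m_j=S_j-S_{j-1}$ for $j\in[K]$. Define
$$c_j=\frac{\rho m_j-m_{j+1}}{\eta(1-\varepsilon)^j},\qquad 0\le j<K .$$
Then $c_0=0$. Since $|m_j|\le12K\delta$ and $(1-\varepsilon)^j\ge3/4$, (S1) gives
$$c:=\max_j|c_j|\le\frac{32K\delta}\eta\le\frac{4\delta}{\varepsilon^2}=\frac{\varepsilon^4}{32}=\frac{h^2}8 .\tag{S3}$$

### A.2 The problem

Let $z_j=\varepsilon(1-\rho^j)$. Then $z_{j+1}=\rho z_j+\eta\varepsilon$, and for $j<K$,
$$z_{j+1}-z_j=\eta\varepsilon\rho^j\ge2\varepsilon^2=4h .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\chi'|\le3$ and $|\chi''|\le8$. Define
$$F'(w)=w+\varphi(w),\qquad\varphi(w)=\sum_{j=1}^{K-1}c_j\,\chi\Big(\frac{w-z_j}h\Big).$$
The bumps do not overlap, so (S3) gives $|\varphi|\le c$, $|\varphi'|\le3h/8\le\varepsilon^2$ and $|\varphi''|\le1$. Moreover $\varphi=0$ on $(-\infty,2h]$. Hence $w^\star=0$ and $H=1$.

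The oracle is $g_{p,k}(w)=F'(w)-\xi_{p,k}$, where $\xi_{p,k}=\varepsilon-J_{p,k}$ and the $J_{p,k}$ are independent Bernoulli$(\varepsilon)$ variables. The problem is regular, with $\sigma^2=\varepsilon(1-\varepsilon)$. Before averaging, the update is
$$w_{p,k+1}=\rho w_{p,k}-\eta\varphi(w_{p,k})+\eta\xi_{p,k+1}.\tag{S4}$$

### A.3 An auxiliary linear process

Fix $N\in[K]$. Write $k=k_0+j$ with $j=k\bmod N$. Let $\iota_{p,k}$ be the indicator of the event $J_{p,k_0+1}=\dots=J_{p,k}=0$, with $\iota_{p,k}=1$ when $j=0$.

Define $y_{p,k}$ by (S4), with the same starting point and averaging steps, but with $\varphi(w_{p,k})$ replaced by $c_j\iota_{p,k}$. Define $\breve y_k$ and $\overline y$ as for $w$.

**Lemma S1.** $\mathbb E\overline y=\delta\beta(N)$.

*Proof.* Since $\mathbb E\iota_{p,k}=(1-\varepsilon)^j$,
$$\mathbb E\breve y_{k+1}=\rho\,\mathbb E\breve y_k+(m_{j+1}-\rho m_j).$$
This recursion is linear, so we may add the contributions of the phases. The $t$-th complete phase contributes $m_j$ at time $(t-1)N+j$ for $j\in[N]$, and $\rho^im_N$ at each later time $tN+i$. The incomplete phase contributes $m_1,\dots,m_r$. Summing over all times up to $n$ gives the left side of (S2). ∎

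**Lemma S2.** *The processes $w$ and $y$ coincide with probability at least $1-1/T$.*

*Proof.* Let $Y_k=\frac\eta P\sum_p\sum_{i=1}^k\rho^{k-i}\xi_{p,i}$, and let $\mathcal E$ be the event that $|Y_k|\le h/2$ for all $k<n$. The squared coefficients in $Y_k$ sum to at most $\eta/P$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le2ne^{-Ph^2/(2\eta)}\le2ne^{-P\varepsilon^4/2}.$$
We have $Pe^{-P\varepsilon^4/4}\le4/(e\varepsilon^4)$, and the assumption on $P$ gives $e^{-P\varepsilon^4/4}\le(\varepsilon/n)^4$. Hence $T\,\mathbb P(\mathcal E^c)\le8/(en^2)\le1$.

We always have $|\breve y_k-Y_k|\le c$. On $\mathcal E$, unrolling the current phase therefore gives, for $k<n$,
$$\Big|y_{p,k}-z_j+\eta\sum_{i=1}^j\rho^{j-i}J_{p,k_0+i}\Big|\le|\breve y_{k_0}|+c\le\frac h2+2c\le h .$$
If $\iota_{p,k}=1$, then $|y_{p,k}-z_j|\le h$, so $\varphi(y_{p,k})=c_j$. If $\iota_{p,k}=0$, then
$$y_{p,k}\le\varepsilon-\eta\rho^K+h=h-\varepsilon<0,$$
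so $\varphi(y_{p,k})=0$. In both cases $\varphi(y_{p,k})=c_j\iota_{p,k}$. On $\mathcal E$, the process $y$ thus satisfies (S4) and equals $w$. ∎

### A.4 Conclusion of the proof

Let $a_k=1-\rho^{n-k}$. Averaging (S4) over machines and summing over time gives
$$\overline w=X-\frac1T\sum_p\sum_{k=0}^{n-1}a_k\varphi(w_{p,k}),\qquad X=\frac1T\sum_p\sum_{k=0}^{n-1}a_k\xi_{p,k+1}.$$
The variable $X$ is centered, and $\mathbb EX^2=R_0\ge\eta^2\sigma^2/T$.

In the same way, $\overline y=X-U$ with $U=\frac1T\sum_{p,k}a_kc_j\iota_{p,k}$. Hence $|\overline w-\overline y|\le2c$, and Lemma S2 gives $\|\overline w-\overline y\|_2\le2c/\sqrt T$.

The contributions to $U$ of distinct pairs (machine, phase) are independent. A pair whose phase has length $l\le K$ contributes at most $cl/T$ in absolute value. So $\operatorname{Var}U\le c^2K/T$. By Lemma S1, $\mathbb EU=-\delta\beta(N)$. Therefore
$$\|\overline w-X-\delta\beta(N)\|_2\le3c\sqrt{K/T}\le\frac{3c\sqrt K}{\eta\sigma}\sqrt{R_0}\le\frac{\varepsilon^2}3\sqrt{R_0}.$$
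The last step uses (S1), (S3) and $\sigma^2\ge\varepsilon/2$. Since $\|X+\delta\beta(N)\|_2^2=R_0+\delta^2\beta(N)^2$, the triangle inequality proves (1). ∎

## B Proof of Proposition 3

A local update maps a point at distance $x$ from $w^\star$ to a point at distance at most $\kappa x+\eta G$. All iterates therefore stay within $G/\mu$ of $w^\star$. Put $\Delta=(G/\mu)\kappa^{K_0}$.

Let $\pi$ be the law of the average of $P$ independent SGD runs of $K_0$ steps from $w^\star$, and let $\bar\pi$ be its mean. Let $e_j(w)$ be the expected position after $j$ SGD steps from $w$. The map $e_j$ is $1$-Lipschitz.

Consider step $j$ of a phase, with $j\ge K_0$. Restart all machines at $w^\star$ exactly $K_0$ steps earlier, using the same sampled losses. This moves $\breve w$ by at most $\Delta$ and gives it the law $\pi$. The argument applies in particular to the end of each phase. Consequently, at step $j\in[N]$ of a phase, $\mathbb E\breve w$ is within $\Delta$ of

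- $\bar\pi$, if $j\ge K_0$;
- $e_j(w^\star)$, if $j<K_0$ and the phase is the first;
- $\int e_j\,d\pi$, if $j<K_0$ and the phase is a later one.

Averaging over time shows that $\mathbb E\overline w$ is within $\Delta$ of
$$\bar\pi+\frac1n\sum_{j=1}^{K_0-1}\big(e_j(w^\star)-\bar\pi\big)+\Big(\frac1N-\frac1n\Big)\sum_{j=1}^{K_0-1}\Big(\int e_j\,d\pi-\bar\pi\Big).$$
This expression is affine in $1/N$. ∎

## C Main error decomposition

Translate so that $w^\star=0$, and assume $\omega\le1$. Put
$$A=I-\eta H,\qquad v=\min\{\eta^2(N-1),\eta\}+\eta/P\le2\eta .$$
Define
$$\xi_{p,k}=g_{p,k}(0),\qquad\zeta_{p,k}=(g_{p,k}-F')(w_{p,k-1}),\qquad r_{p,k}=F'(w_{p,k-1})-Hw_{p,k-1}.$$
Both $\xi$ and $\zeta$ are martingale differences in the lexicographic order on $(k,p)$. They are bounded by $G$, and $\|\zeta_{p,k}-\xi_{p,k}\|\le2L\|w_{p,k-1}\|$.

We use the following inequality (Rio, 2009). If $q\ge2$ and $X,Y\in L^q$ are real random variables with $\mathbb E[Y\mid X]=0$, then
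$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2 .\tag{S5}$$
It extends to vectors by taking inner products with an independent standard Gaussian vector.

### C.1 Moments of the iterates

**Lemma S3.** $\|w_{p,k}\|_6\lesssim\sqrt v$ *for all $p,k$.*

*Proof.* The map $\Psi(w)=w-\eta F'(w)$ is $\kappa$-Lipschitz and fixes $0$. Let $D_k=w_{p,k}-w_{p',k}$. It vanishes at communication times. At other times, (S5) gives
$$\|D_k\|_6^2\le\kappa^2\|D_{k-1}\|_6^2+20\eta^2G^2 .$$
Hence $\|D_k\|_6^2\lesssim\min\{\eta^2(N-1),\eta\}$, and so $\|w_{p,k}-\breve w_k\|_6^2\lesssim v$.

Next,
$$\breve w_{k+1}=\Psi(\breve w_k)-\eta E_k-\frac\eta P\sum_p\zeta_{p,k+1},\qquad E_k=\frac1P\sum_pF'(w_{p,k})-F'(\breve w_k),$$
and $\|E_k\|_6^2\lesssim v$. By (S5) and the convexity bound $(\kappa x+\eta y)^2\le\kappa x^2+\eta y^2/\mu$,
$$\|\breve w_{k+1}\|_6^2\le\kappa\|\breve w_k\|_6^2+O(\eta v+\eta^2/P).$$
Summing this recursion gives $\|\breve w_k\|_6^2\lesssim v$. ∎

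### C.2 Expansion of the risk

Define
$$V_j=\eta^2\sum_{i=0}^{j-1}A^i\Gamma A^i,\qquad W=\frac1n\sum_{k=0}^{n-1}\Big[\Big(1-\frac1P\Big)V_{k\bmod N}+\frac1PV_k\Big].$$

**Lemma S4.** *We have $\|W\|\lesssim v$, and*
$$\sqrt{R(N)}=\Big(\frac{\sigma^2}T+\frac14\|F'''[W]\|^2\Big)^{1/2}+O\big(\omega\,(T^{-1/2}+v)\big).$$

*Proof.* **Linearization.** For an array $u=(u_{p,i})$ and $k_0=N\lfloor k/N\rfloor$, let
$$(\mathcal Lu)_{p,k}=\frac\eta P\sum_{p'}\sum_{i=1}^{k_0}A^{k-i}u_{p',i}+\eta\sum_{i=k_0+1}^kA^{k-i}u_{p,i}.$$
Then $w=-\mathcal L(\zeta+r)$. In each entry, the norms of the coefficients sum to at most $1/\mu$, and their squares sum to $O(v)$. Thus $\|(\mathcal Lu)_{p,k}\|_q\lesssim\max\|u_{p',i}\|_q$ for any array. For martingale differences, (S5) improves this bound by a factor $\sqrt v$.

Let $x=-\mathcal L\xi$. Since $\|r_{p,k}\|\lesssim\|w_{p,k-1}\|^2$, Lemma S3 gives
$$\|x_{p,k}\|_6\lesssim\sqrt v,\qquad\|w_{p,k}-x_{p,k}\|_3\lesssim v .$$
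Taylor's formula and Hölder's inequality then give
$$\big\|r_{p,k+1}-\tfrac12F'''[x_{p,k}x_{p,k}^\top]\big\|_2\lesssim v^{3/2}.\tag{S6}$$

**Concentration of the quadratic term.** Let $Q=\frac1T\sum_p\sum_{k=0}^{n-1}x_{p,k}x_{p,k}^\top$. With $j=k\bmod N$, independence gives
$$\mathbb E\,x_{p,k}x_{p,k}^\top=V_j+(V_k-V_j)/P .$$
Hence $\mathbb EQ=W$ and $\|W\|\lesssim v$.

Replace one of the $T$ variables $\xi_{p,i}$ by an independent copy. The changes in the vectors $x_{p',k}$ are bounded by deterministic numbers whose sum over $(p',k)$ is at most $2G/\mu$. So $Q$ changes by $O(\sqrt v/T)$ in $L^2$. The Efron–Stein inequality yields
$$\|Q-W\|_2\lesssim\sqrt{v/T}.\tag{S7}$$

**Decomposition.** As in Polyak and Juditsky (1992), summing the recursion for $\breve w_k$ gives
$$H\overline w=-\frac{A\breve w_n}{\eta n}-\frac1T\sum_{p,k}\zeta_{p,k}-\frac1T\sum_{p,k}r_{p,k}.$$
From $\breve w_n=-\frac\eta P\sum_{p,i}A^{n-i}(\zeta_{p,i}+r_{p,i})$ we get $\|\breve w_n\|_2\lesssim\sqrt{\eta/P}+v$. By orthogonality, replacing $\zeta$ by $\xi$ in the second term costs $O(\sqrt{v/T})$. Together with (S6) and (S7), this gives
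$$\Big\|H\overline w+\frac1T\sum_{p,k}\xi_{p,k}+\frac12F'''[W]\Big\|_2\lesssim\frac1{\sqrt{T\eta n}}+\frac v{\eta n}+\sqrt{\frac vT}+v^{3/2}\lesssim\omega\,(T^{-1/2}+v).$$
The average of the $\xi_{p,k}$ is centered and has second moment $\sigma^2/T$. The lemma follows. ∎

### C.3 Proof of Proposition 4

Let $V(u)=\int_0^ue^{-Ht}\Gamma e^{-Ht}\,dt$. The matrix in (2) is then $\overline V(s)=\frac1s\int_0^sV(u)\,du$.

Fix an entry $(a,b)$. Put $\nu=\lambda_a+\lambda_b$ and $z=(1-\eta\lambda_a)(1-\eta\lambda_b)$, so that $0\le z\le e^{-\eta\nu}$. We have
$$(V_j)_{ab}=\eta^2\Gamma_{ab}\frac{1-z^j}{1-z},\qquad\frac\eta{1-z}=\frac1\nu+O(\eta),$$
$$|z^j-e^{-\eta\nu j}|\le je^{-\eta\nu(j-1)}|z-e^{-\eta\nu}|=O(\eta).$$
Thus $V_j=\eta V(\eta j)+O(\eta^2)$, uniformly in $j$.

Since $V$ is Lipschitz, the average of $V(\eta j)$ over a complete phase is $\overline V(\eta N)+O(\eta)$. Since $\sum_{j\ge0}\|V(\infty)-V(\eta j)\|=O(1/\eta)$, the incomplete phase changes the overall average by $O(1/(\eta n))$. For the same reason, the average of $V(\eta k)$ over $k<n$ is $\overline V(\infty)+O(1/(\eta n))$. Therefore
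$$W=\eta\Big[\Big(1-\frac1P\Big)\overline V(\eta N)+\frac1P\overline V(\infty)+O(\omega^2)\Big].$$
Insert this in Lemma S4 and use $v\le2\eta$. ∎

## D Proof of Theorem 5

**Lemma S5.** *Let $\nu_1,\dots,\nu_m>0$ be distinct, and let $a_1,\dots,a_m$ be real and not all zero. Then $f(s)=\sum_ia_i\psi(\nu_is)$ has at most $m-1$ zeros in $(0,\infty]$.*

*Proof.* Let $u(s)=sf(s)$. Then
$$u(0)=u'(0)=0,\qquad u'(s)=\sum_ia_i(1-e^{-\nu_is}),\qquad u''(s)=\sum_ia_i\nu_ie^{-\nu_is}.$$
If $f$ has $k$ finite positive zeros, Rolle's theorem gives $k$ positive zeros of $u'$, and then $k$ of $u''$. If also $f(\infty)=0$, then $u'(\infty)=0$, which gives one further zero of $u''$. Finally, a nontrivial combination of $m$ distinct real exponentials has at most $m-1$ real zeros. This follows by induction, dividing by one exponential and differentiating. ∎

**Part 1.** In this regime, $\eta\sqrt T\sim n^{\gamma/2}$, $\omega\asymp n^{-(1-\alpha)/2}$ and $P\ge n^\gamma$. Hence $\eta\sqrt T(\omega+1/P)\to0$. The function $\psi$ is Lipschitz and satisfies $|1-\psi(x)|\le1/x$, so $b(\eta N_s)=b(s)+O(\omega^2)$ for each $s\in[0,\infty]$. Proposition 4 becomes
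$$\sqrt{T\,R(N_s)}=\big(\sigma^2+\eta^2T\|b(s)\|^2\big)^{1/2}+o(1),$$
which proves the claim.

**Part 2.** Each coordinate of $b$ is a combination of at most $\binom{d+1}2$ functions $\psi(\nu s)$. If some coordinate is not identically zero, apply Lemma S5 to it.

**Part 3.** Let $\lambda_a=1+3^{a-d}$ for $a\in[d]$. The sums $\lambda_a+\lambda_b$ with $a\le b$ are distinct. Consider
$$F(w)=\frac12\sum_a\lambda_aw_a^2+\theta\,\chi(\|w\|^2)\,\Phi(w),\qquad\Phi(w)=w_d\sum_{a\le b<d}t_{ab}w_aw_b+\frac{t_{dd}}3w_d^3,$$
with $\chi$ as in Appendix A. For any coefficients $t$, a small enough $\theta>0$ gives $\frac12I\preceq F''\preceq3I$. Then $w^\star=0$ and $H=\operatorname{diag}(\lambda_a)$.

Use the additive noise $(S,\dots,S,S')$, where $S,S'$ are independent uniform signs. The problem is regular. We have $\Gamma_{ab}=1$ for $a,b<d$, $\Gamma_{dd}=1$, and $\Gamma_{ad}=0$ for $a<d$.

For a random vector $X$ with $\mathbb EXX^\top=\overline V(s)$, we have $b(s)=\theta\,\mathbb E\nabla\Phi(X)$. The first $d-1$ coordinates vanish because $\overline V(s)_{ad}=0$ for $a<d$. The last coordinate is
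$$\theta\sum_{(a,b)\in\mathcal I}t_{ab}\,\frac{\psi((\lambda_a+\lambda_b)s)}{\lambda_a+\lambda_b},\qquad\mathcal I=\{(a,b):a\le b<d\}\cup\{(d,d)\}.$$
The set $\mathcal I$ has $\binom d2+1$ elements. Keep $|\mathcal Z|+1$ of them and set the other coefficients to zero. Vanishing on $\mathcal Z$ imposes $|\mathcal Z|$ homogeneous linear equations, so a nonzero solution $t$ exists. By Lemma S5, the resulting function has no other zero in $(0,\infty]$. ∎

## E Proofs for logistic regression

### E.1 Proof of Theorem 6

By Lemma S4, it suffices to show that $\|F'''[W]\|\gtrsim v$. The error term is then absorbed for small $\omega$, which gives $R(N)\asymp1/T+v^2$.

Let $t=\langle Z,w^\star\rangle$. Since $\ell'''(t)=-\ell''(t)\tanh(t/2)$, the weight $-t\ell'''(t)$ is positive for $t\ne0$. Therefore
$$B=\mathbb E\big[-t\ell'''(t)ZZ^\top\big]\succeq0,\qquad-\langle w^\star,F'''[W]\rangle=\operatorname{tr}(BW).\tag{S8}$$

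**Step 1: $\operatorname{tr}(B\Gamma)>0$.** Suppose not. Then $\Gamma Z=0$ almost surely on $\{t\ne0\}$. Let $\Pi$ be the orthogonal projection onto $\ker\Gamma$. The stochastic gradient at the optimum, $\xi=\ell'(t)Z+\lambda w^\star$, is centered and satisfies $\Pi\xi=0$ almost surely.

- On $\{t\ne0\}$, we get $\xi=(I-\Pi)\xi=\lambda(I-\Pi)w^\star$. Hence $\langle\xi,w^\star\rangle=\lambda\|(I-\Pi)w^\star\|^2\ge0$.
- On $\{t=0\}$, we get $\langle\xi,w^\star\rangle=\lambda\|w^\star\|^2>0$.

Since $\mathbb E\xi=0$, it follows that $\mathbb P(t=0)=0$ and $(I-\Pi)w^\star=0$. Then $\xi=0$ almost surely, contradicting $\sigma>0$.

**Step 2: summation.** Every term $\operatorname{tr}(BA^i\Gamma A^i)$ is nonnegative. Since $\|A^i-I\|\le\eta Li$, the term is at least $\frac12\operatorname{tr}(B\Gamma)$ whenever $\eta i$ is below a positive constant. Thus
$$\operatorname{tr}(BV_j)\gtrsim\min\{\eta^2j,\eta\}.$$
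Complete phases cover at least half of the steps. In each of them, at least half of the indices $j=k\bmod N$ satisfy $j\ge(N-1)/2$. The $k$-th summand of $W$ dominates $V_{k\bmod N}$, so
$$\operatorname{tr}(BW)\gtrsim\min\{\eta^2(N-1),\eta\}.$$
That summand also dominates $V_k/P$, and $\eta n\ge\omega^{-2}$. So $\operatorname{tr}(BW)\gtrsim\eta/P$ as well. Hence $\operatorname{tr}(BW)\gtrsim v$, and (S8) completes the proof. ∎

### E.2 Proof of Theorem 7

**Lemma S6.** *The functions $s\mapsto\psi(\nu s)$, for $2<\nu<4$, span a dense subspace of the continuous functions on $[0,\infty]$ that vanish at $0$.*

*Proof.* Let $\pi$ be a finite signed measure on $(0,\infty]$ that annihilates these functions. Differentiating the identity $\nu\psi(\nu s)=\int_0^\nu(1-e^{-us})\,du$ in $\nu$ gives
$$\int(1-e^{-\nu s})\,d\pi(s)=0\qquad\text{for }2<\nu<4 .$$
The left side is analytic in $\nu>0$, so it vanishes for all $\nu>0$. By Weierstrass's theorem in the variable $e^{-s}$, the functions $1-e^{-ks}$ with $k\ge1$ span a dense subspace. Hence $\pi=0$, and the Hahn–Banach theorem concludes. ∎

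Apply the lemma to $\sqrt\phi$. It gives $f(s)=\sum_{i=1}^ma_i\psi(\nu_is)$, with $m\ge1$ and $2<\nu_i<4$, such that $\sup_s|f(s)^2-\phi(s)|\le\epsilon_0/2$.

**The data.** Take $\lambda=1$ and a small $\theta>0$. Let $t\in(0,\theta^4)$ solve $t=-\theta^4\ell'(t)$. For $i\in[m]$, define $r_i>0$ and $u_i$ by
$$1+\frac{\ell''(t)\,r_i^2}{m+1}=\frac{\nu_i}2,\qquad u_i=\frac{(m+1)^2\nu_ia_i}{\ell'(t)^2\,r_i^4},$$
and set $u_0=-\sum_{i\ge1}u_i$. These numbers stay bounded as $\theta\to0$.

Let $J$ be uniform on $\{0,\dots,m\}$, and let $S$ be an independent uniform sign. In $\mathbb R^{m+2}$, with standard basis $(e_i)$, set
$$Z=S\,r_Je_J+\theta u_Je_{m+1}+\theta^2e_{m+2},$$
where the first term is absent when $J=0$. Then $\mathbb EZ=\theta^2e_{m+2}$, and both $\mathbb EZZ^\top$ and $\operatorname{Cov}Z$ are diagonal.

At the point $t\theta^{-2}e_{m+2}$, every data point has margin $t$, and the gradient of $F$ vanishes by the choice of $t$. This point is therefore $w^\star$, and
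$$H=I+\ell''(t)\,\mathbb EZZ^\top,\qquad\Gamma=\ell'(t)^2\operatorname{Cov}Z\ne0,\qquad F'''[V]=\ell'''(t)\,\mathbb E\big[(Z^\top VZ)Z\big].$$
Everywhere, $I\preceq F''\preceq I+\frac14\mathbb EZZ^\top$. As $\theta\to0$, the eigenvalues of the upper bound tend to $1$ or to $\nu_i/2<2$. So $F''\preceq2I$ for small $\theta$.

**The curve.** The matrix $\overline V(s)$ is diagonal and bounded uniformly in $s$ and small $\theta$. For $i\in[m]$,
$$\overline V(s)_{ii}=\frac{\ell'(t)^2r_i^2}{(m+1)\nu_i}\,\psi(\nu_is).$$
The quantity $Z^\top\overline V(s)Z$ does not depend on $S$. It equals $r_J^2\overline V(s)_{JJ}+O(\theta^2)$, with the first term absent when $J=0$. By the choice of the $u_i$,
$$b(s)=\tfrac12\theta\,\ell'''(t)\big(f(s)\,e_{m+1}+O(\theta)\big),$$
where the implied constant depends only on the $a_i$ and $\nu_i$. Since $t>0$, we have $\ell'''(t)\ne0$. Put $\tau=4\sigma^2/(\theta\ell'''(t))^2$, and fix $\theta$ so small that
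$$\sup_s\big|\tau\|b(s)\|^2/\sigma^2-\phi(s)\big|\le\epsilon_0 .\tag{S9}$$

**The risk.** The problem is now fixed. With $\eta=n^{-\alpha}$ and $P=\lceil\tau n^{2\alpha-1}\rceil$, we have $\eta^2T\to\tau$, $P\to\infty$ and $\omega\to0$. Since $b$ is bounded, Proposition 4 gives
$$\max_{N\in[n]}\big|T\,R(N)-\sigma^2-\tau\|b(\eta N)\|^2\big|\to0 .$$
In particular $T\,R(1)\to\sigma^2$. Dividing by $T\,R(1)$ and using (S9) proves the theorem. ∎
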